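\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}

\title{A Parity Law for Fair Estimation of Capital Allocation\\ under Polynomial Distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\begin{tabular}{l@{\ \ }p{350pt}}
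\hline\\[-.2em]
\textsc{Abstract:} &
An estimator of a capital allocation is fair if each secured constituent has zero mean under the worst-case measure of the secured portfolio. We ask for which weighted value-at-risk measures this can be achieved exactly, from a finite i.i.d.\ sample and without a parametric model. For polynomial distortions, which are dense in the class, the answer is the parity of the degree. If the degree is even, no integrable estimator is fair, whatever the sample size, even in a two-point model and even with randomization. If the degree is odd, then for every large sample size $n$ one randomized estimator is fair for all laws supported in a given bounded set. It is within $o(n^{-1/2})$ of the historical estimator, in mean, when the aggregated P\&L has a bounded density and the constituents have a H\"older regression on it. Non-existence extends to the exponential spectrum and, for bounded estimators, to all unbounded spectra and to a Baire-typical distortion. Expected shortfall itself is not covered.\\[.5em]
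\textsc{Keywords:} & capital allocation, fair allocation estimator, unbiased estimation of risk, residual estimation risk, weighted value-at-risk, Beta V@R.\\[.8em]
\hline
\end{tabular}}

\section{Introduction}

Risk capital is computed from data. The position that an institution really holds is therefore its future profit and loss (P\&L) plus a random amount of capital. Bignozzi and Tsanakas \cite{BT16} call the risk of this sum the \emph{residual estimation risk}, and Pitera and Schmidt \cite{PS18} call a capital estimator \emph{unbiased} if this risk vanishes under every law in the model. Bielecki, Cialenco, Pitera and Schmidt \cite{BCPS20} carried the requirement over to the allocation of capital. They defined \emph{fair allocation estimators} for all the weighted value-at-risk measures of \cite{Che06}, also known as spectral risk measures \cite{Ace02}.

Apart from the case of the mean, the exact solutions in these papers rest on a parametric model. Unbiased estimators are available in location-scale families \cite{BT16,PS18}, and a fair estimator for expected shortfall is constructed in \cite{BCPS20} under normality. The nonparametric estimators of \cite{BCPS20} are shown to be fair only in the limit. Bootstrap corrections \cite{BT16,PS22} reduce the bias, and the coherent estimators of \cite{ACJP25} are designed to meet other axioms. For value-at-risk the situation is different: an order statistic has the same, known, failure probability under every continuous law \cite{Wil41}. It is natural to ask which weighted value-at-risk measures allow an equally exact and distribution-free procedure.

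We answer this question for all polynomial distortions. These are dense among all distortions, and they include the Gini risk measure and the Alpha and Beta V@R of \cite{CM06} with positive integer parameters. Each of them has an unbiased estimator in the classical sense of Halmos \cite{Hal46}. Fairness behaves differently: \emph{if randomization is allowed and the P\&L obeys a known bound, then distribution-free fair estimators exist if and only if the degree of the distortion is odd.} For even degree, a single unknown probability already defeats every integrable estimator, at every sample size. For odd degree, exact fairness is possible for all large samples. Under mild smoothness of the population it costs nothing to first order.

The negative result reaches beyond polynomials. It applies to the exponential spectrum and to every Gaussian smoothing of the expected shortfall spectrum. For bounded estimators we also exclude all unbounded spectra and a residual set of distortions, and we classify the whole Beta V@R family with real parameters. To our knowledge, these existence and non-existence results are new.

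Here is why parity matters. The distribution function of the secured position is a polynomial in the unknown law, so an exact identity for its risk persists when probabilities are continued to arbitrary real values. At infinity an even power has a fixed sign and cannot be cancelled. An odd power can, as in Birch's theorem on forms of odd degree \cite{Bir57}, although we do not use that theorem. We carry out the cancellation by drawing exceptional capital values with small polynomial probabilities, which are simulated from the data as in a Bernoulli factory \cite{KO94}. To retain efficiency we use a bootstrap loading in the spirit of \cite{BT16} and two classical operators from approximation theory.

The scope of the results should be kept in mind. The negative ones concern exact equality and do not exclude a very small bias. The positive one is an existence theorem: the required sample size is very large, and with a small probability the estimator sets the capital far too low. Neither decides the case of expected shortfall itself.

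\section{Weighted value-at-risk and fair allocation estimators}

Let $\rho=\int\mathrm{ES}_\alpha\,\nu(d\alpha)$ be the weighted value-at-risk given by a probability measure $\nu$ on $(0,1]$. Its \emph{spectrum} and its \emph{distortion} are
\[
\psi(u)=\int_{[u,1]}\alpha^{-1}\nu(d\alpha),\qquad \Psi(u)=\int_0^u\psi(v)\,dv .
\]
The distortions are exactly the continuous, concave, nondecreasing functions on $[0,1]$ with $\Psi(0)=0$ and $\Psi(1)=1$. Let $Y$ be a P\&L with distribution function $F_Y$. We always assume that $Y$ is bounded, or that $\psi$ is bounded and $Y$ is integrable. Then
\begin{equation}\label{eq:rho}
\rho(Y)=\int_\R\big(\Psi(F_Y(t))-1_{\{t\ge0\}}\big)\,dt=-\E[Z_YY],
\end{equation}
where
\begin{equation}\label{eq:Z}
Z_Y=\int_0^1\psi\big((1-v)F_Y(Y-)+vF_Y(Y)\big)\,dv
\end{equation}
is the density of the minimal extreme measure; see \cite[Section 6]{Che06}. If $\psi$ is bounded, then $\rho$ is Lipschitz on $L^1$.

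A portfolio is a random vector $X=(X_1,\dots,X_d)$ with law $P$ and aggregated P\&L $S=\sum_iX_i$. Its fair, or Euler, allocation is $a(P)=-\E_P[Z_SX]$. We observe $n$ independent copies $X^1,\dots,X^n$ of $X$, which are also independent of $X$. An \emph{allocation estimator} is a measurable $\R^d$-valued function $\hat A$ of the sample and of an independent uniform random variable. We assume that it is integrable under every law in the model, and we write $\hat R=\sum_i\hat A_i$. The next definition is that of \cite{BCPS20,PS18}, except that we allow randomization.

\begin{definition}
Let $\cP$ be a family of laws. The estimator $\hat A$ is \emph{fair} on $\cP$ if
\[
\E_P\big[Z_{S+\hat R}\,(X_i+\hat A_i)\big]=0,\qquad i=1,\dots,d,\quad P\in\cP .
\]
The estimator $\hat R$ is \emph{risk-unbiased} on $\cP$ if $\rho_P(S+\hat R)=0$ for all $P\in\cP$.
\end{definition}

By \eqref{eq:rho}, fairness implies risk-unbiasedness. From now on the plain word ``unbiased'' has its classical meaning.

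We use one very large model and one very small one. The large model $\cP_b$ consists of all laws on $\{x:\sum_i|x_i|\le1\}$; any other known bound reduces to this one by scaling. A \emph{two-point model} is a family $\{(1-p)\delta_x+p\delta_{x'}:0<p<1\}$ with $\sum_ix_i\ne\sum_ix_i'$.

\begin{theorem}[Parity law]\label{th:parity}
Let $\Psi$ be a polynomial of degree $k$. The following are equivalent.
\begin{enumerate}
\item[(i)] The degree $k$ is odd.
\item[(ii)] For every sufficiently large $n$, some bounded allocation estimator is fair on $\cP_b$.
\item[(iii)] For some $n$, some estimator is risk-unbiased on some two-point model.
\end{enumerate}
\end{theorem}

Clearly (ii) implies (iii). Theorem~\ref{th:no} shows that (iii) implies (i), and Theorem~\ref{th:yes} shows that (i) implies (ii).

\subsection{Risk allocation under polynomial distortions}

A polynomial distortion of degree $k$ can be written as $\Psi(u)=\sum_{l=1}^k\gamma_l(1-(1-u)^l)$ with real $\gamma_l$ that sum to one. Put $\Gamma=\sum_l|\gamma_l|$. Bold letters denote $k$-tuples; a bold random variable is a tuple of $k$ independent copies. For a tuple $\bs z$ of vectors and $\bs w\in\R^k$, let $\bar z_l$ be the average of the $z_j$ over those $j\le l$ for which $w_j=\min(w_1,\dots,w_l)$. Define
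\[
H(\bs z;\bs w)=-\sum_{l=1}^k\gamma_l\bar z_l,\qquad
h(\bs w)=H(\bs w;\bs w)=-\sum_{l=1}^k\gamma_l\min(w_1,\dots,w_l).
\]
The function $H$ is linear in $\bs z$. The function $h$ is Lipschitz, and it drops by $c$ when $c$ is added to all its arguments. For every integrable pair $(W,Y)$ we have
\begin{equation}\label{eq:H}
-\E[Z_YW]=\E H(\bs W;\bs Y),\qquad \rho(Y)=\E h(\bs Y);
\end{equation}
compare \cite{CM06}. By linearity it suffices to check this for $\Psi(u)=1-(1-u)^l$. Break ties among $Y_1,\dots,Y_l$ by independent uniform variables. By \eqref{eq:Z}, the conditional probability that the first index is selected, given $(W_1,Y_1)$, is then $Z_{Y_1}/l$. This gives \eqref{eq:H}.

\section{Non-existence of fair allocation estimators}

\subsection{Analytic distortions}

We say that $\Psi$ is of \emph{even type} if it extends to a real-analytic function on $\R$ and if, for some $c\in\R$, some $C>0$ and one choice of sign,
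\begin{equation}\label{eq:even}
\Phi(u):=\pm(\Psi(u)-cu)\le C-|u|/C,\qquad u\in\R .
\end{equation}
Polynomial distortions of even degree are of even type. So is every non-affine distortion with a concave real-analytic extension to $\R$: take $c$ strictly between $\inf\Psi'$ and $\sup\Psi'$.

\begin{theorem}\label{th:no}
Let $\Psi$ be of even type, and let $P_p=(1-p)P_0+pP_1$, $0<p<1$. Assume that $S$ is integrable under $P_0$ and $P_1$, and that its two characteristic functions differ on a dense set. Then, for every $n$ and every estimator $\hat R$, the function $p\mapsto\rho_{P_p}(S+\hat R)$ has only finitely many zeros.
\end{theorem}

The condition on characteristic functions holds whenever the two laws of $S$ are different and each is bounded or Gaussian.

\begin{proof}
The law of $\hat R$ under $P_p$ is a binomial mixture of $n+1$ fixed laws with finite first moments. Write it as $\sum_{j=0}^ep^j\kappa_j$, with signed measures $\kappa_j$ and $\kappa_e\ne0$. Write the law of $S$ as $\mu_0+p\mu$. The law of $S+\hat R$ is the convolution of the two, so its distribution function is
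\[
F_p(t)=F_0(t)+\sum_{j=1}^{e+1}p^jc_j(t).
\]
Each $c_j$ is the distribution function of a signed measure with total mass zero and finite first moment. Hence $c_j\in L^1\cap L^\infty$. The top coefficient $c_{e+1}$ belongs to $\mu*\kappa_e$. It is not zero, because $\kappa_e\ne0$ and the Fourier transform of $\mu$ is nonzero on a dense set.

For all real $p$ define
\[
D(p)=\int_\R\big(\Psi(F_p(t))-\Psi(F_0(t))\big)\,dt .
\]
On $[0,1]$ this is $\rho_{P_p}(S+\hat R)$ minus a constant. If $p$ ranges over a small complex disc around a real point, all values $F_p(t)$ and $F_0(t)$ lie in a thin rectangle on which $\Psi$ is holomorphic and Lipschitz. The integrand is then dominated by a multiple of $\sum_j|c_j|$. Thus $D$ is real-analytic on $\R$, and it suffices to show that $D$ is not constant.

With the sign from \eqref{eq:even},
\[
\pm D(p)=\pm c\,m(p)+\int_\R\big(\Phi(F_p)-\Phi(F_0)\big)\,dt,\qquad m(p)=\int_\R(F_p-F_0)\,dt .
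\]
Since $\Phi$ is locally Lipschitz and bounded above, $\Phi(u+x)-\Phi(u)\le C'|x|$ for all $u\in[0,1]$ and $x\in\R$. The reverse Fatou lemma and \eqref{eq:even} therefore give
\[
\limsup_{|p|\to\infty}\,|p|^{-e-1}\int_\R\big(\Phi(F_p)-\Phi(F_0)\big)\,dt\le-\frac1C\int_\R|c_{e+1}|\,dt<0 .
\]
On $[0,1]$ the polynomial $m(p)$ equals a constant minus $\E_{P_p}[S]+\E_{P_p}[\hat R]$. If $e\ge1$, its degree is at most $e$, and it is negligible. If $e=0$, it is linear, and we let $p$ tend to infinity in a direction where $\pm c\,m(p)\le0$. In both cases $D$ is unbounded.
\end{proof}

\subsection{Distortions with a singular endpoint}

\begin{proposition}\label{pr:sing}
No bounded estimator is risk-unbiased on a two-point model, for any $n$, in either of the following cases.
\begin{enumerate}
\item[(a)] The spectrum $\psi$ is unbounded.
\item[(b)] $\Psi(u)=\Psi_0(u)-c_0u^\zeta-c_1(1-u)^\zeta$, where $\zeta>1$ is not an integer, $c_0,c_1\ge0$ are not both zero, and $\Psi_0$ lies in the H\"older class $C^{\zeta'}[0,1]$ for some $\zeta'>\zeta$.
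\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that such an estimator exists. We may choose which of the two outcomes has probability $p$. After an affine change, the other outcome is $S=0$, and the chosen one is either $S=-1$ or $S=1$. Let $|S+\hat R|\le B$, and let $F_p$ be the distribution function of $S+\hat R$. By continuity at $p=0$,
\begin{equation}\label{eq:zero}
\int_{-B}^B\big(\Psi(F_p)-\Psi(F_0)\big)\,dt=0,\qquad 0\le p<1 .
\end{equation}
If the chosen outcome is $-1$, the event that all observations vanish gives
\begin{equation}\label{eq:lower}
F_p(t)\ge(1-p)^n\big((1-p)F_0(t)+pF_0(t+1)\big).
\end{equation}
So on the interval of length $1/2$ just to the left of the support of $F_0$, we have $F_0=0$ and $F_p\ge cp$ for all $p\le1/2$ and some $c>0$. Symmetrically, if the chosen outcome is $1$, then $F_0=1$ and $1-F_p\ge cp$ on an interval of length $1/2$.

(a) Choose the outcome $-1$. Concavity and \eqref{eq:lower} give $\Psi(F_p)\ge\Psi(F_0)-np$ everywhere. The integral in \eqref{eq:zero} is thus at least $\frac12\Psi(cp)-2Bnp$, which is positive for small $p$.

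(b) Choose the outcome $-1$ if $c_0>0$, and $1$ otherwise. Let $r(u,x)$ be the difference between $\Psi(u+x)$ and its Taylor polynomial of order $\lfloor\zeta\rfloor$ at $u$. Then $|r(u,x)|\le C|x|^\zeta$, and
\[
|x|^{-\zeta}r(u,x)\to-c_01_{\{u=0\}}-c_11_{\{u=1\}}\qquad\text{as }x\to0 .
\]
Take $u=F_0(t)$ and $x=F_p(t)-F_0(t)=p\,f(t)+O(p^2)$, which is a polynomial in $p$ with bounded coefficients. By \eqref{eq:zero}, the integral of the remainder over $[-B,B]$ is a polynomial in $p$. Divided by $p^\zeta$, it converges as $p\downarrow0$ to
\[
-\int_{-B}^B|f|^\zeta\big(c_01_{\{F_0=0\}}+c_11_{\{F_0=1\}}\big)\,dt<0 .
\]
This is impossible, since $\zeta$ is not an integer.
\end{proof}

\subsection{Typical distortions}

The distortions form a complete metric space under the supremum norm.

\begin{proposition}\label{pr:typical}
The polynomial distortions of odd degree are dense, and so are those of even degree. The distortions that admit a bounded risk-unbiased estimator on a two-point model, for some $n$, form a meagre set.
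\end{proposition}

\begin{proof}
The Bernstein polynomials of a distortion are distortions and converge to it. Mixing one of them with a small multiple of $1-(1-u)^k$, for a larger $k$ of the desired parity, proves the first claim.

For the second claim it suffices, after an affine change, to treat one two-point model. Fix $n$ and $B$. An estimator bounded by $B$ is described by $n+1$ laws on $[-B,B]$, one for each observed count. These tuples form a weakly compact set. By \eqref{eq:rho}, the risk of the secured position is jointly continuous in the tuple and the distortion. Hence the distortions that admit such an estimator form a closed set. By Theorem~\ref{th:no} it contains no polynomial of even degree, so it is nowhere dense. Take the union over integers $n$ and $B$.
\end{proof}

\section{Fair allocation estimators for distortions of odd degree}

Let $\hat P_n$ be the empirical law of the sample. Then $a(\hat P_n)$ is the usual historical estimator of the allocation.

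\begin{theorem}\label{th:yes}
Let $\Psi$ be a polynomial of odd degree $k$. There are constants $n_0$ and $C$, depending only on $\Psi$ and $d$, and randomized allocation estimators $\hat A^n$, $n\ge n_0$, each of them bounded, with the following properties.
\begin{enumerate}
\item[(a)] $\hat A^n$ is fair on $\cP_b$.
\item[(b)] $\E_P|\hat R^n-\rho_P(S)|\le Cn^{-1/2}$ for all $P\in\cP_b$.
\item[(c)] If, under $P\in\cP_b$, the variable $S$ has a bounded density and $s\mapsto\E_P[X\,|\,S=s]$ has a H\"older continuous version, then $\sqrt n\;\E_P|\hat A^n-a(\hat P_n)|\to0$.
\end{enumerate}
\end{theorem}

For $k=1$ the negative sample mean has these properties, so let $k\ge3$. We first show how to remove a small risk bias exactly. We then construct an efficient estimator to which this correction applies. Finally, we split the corrected capital among the constituents.

\subsection{Exact removal of a small risk bias}

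Let $\cV_m$ be the span of the monomials of degrees $2,\dots,m$ in the variables $y=(y_0,\dots,y_{k+1})$. Fix a norm on $\cV_{2k^2}$.

\begin{lemma}\label{lm:cone}
There are $f_1,\dots,f_{J_0}\in\cV_{2k}$ and $u_*,C>0$ such that, for all $u_1,\dots,u_{J_0}\in[0,u_*]$, every $f\in\cV_{2k^2}$ can be written as
\[
f=\sum_{j=1}^{J_0}w_j\big(\Psi(u_j+f_j)-\Psi(u_j)\big),\qquad 0\le w_j\le C\|f\| .
\]
\end{lemma}

\begin{proof}
Let $\phi$ be a linear functional on $\cV_{2k^2}$ with $\phi(\Psi(g))\le0$ for all $g\in\cV_{2k}$. The polynomial $t\mapsto\phi(\Psi(tg))$ is nonpositive on $\R$, vanishes at zero, and has degree at most $k$. Its linear coefficient therefore vanishes. Since $k$ is odd, so does its coefficient of order $k$. As $\Psi'(0)\ge1$, we get $\phi(g)=\phi(g^k)=0$. The first equality says that $\phi$ vanishes on monomials of degrees $2,\dots,2k$. By polarization, the second says that $\phi$ vanishes on products of $k$ such monomials, that is, on all monomials of degrees $2k,\dots,2k^2$. Hence $\phi=0$.

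By compactness of the dual unit sphere, there are finitely many $f_j\in\cV_{2k}$ and $c>0$ with $\max_j\phi(\Psi(f_j))\ge2c\|\phi\|$ for all $\phi$. For small $u_j$, the same holds with $c$ in place of $2c$ for the elements $\Psi(u_j+f_j)-\Psi(u_j)$ of $\cV_{2k^2}$. Their convex hull then contains the ball of radius $c$.
\end{proof}

\begin{proposition}\label{pr:correct}
For every $K\ge1$ there are $\varepsilon_0,C>0$ and $J$, depending only on $\Psi$ and $K$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $R_0$ be an estimator with $|R_0|\le K$, and put $Y=S+R_0$. Suppose that $n'$ observations yield unbiased estimators, on $\cP_b$,
\begin{itemize}
\item of $\rho_P(Y)$, bounded by $\varepsilon/2$;
\item of $\E_P\min(Y_1,\dots,Y_l)$ for $l=1,\dots,k$, bounded by $\varepsilon^{-1/2}$.
\end{itemize}
Then there are constants $r_*,r_1,\dots,r_J$ and a random index $I\in\{0,\dots,J\}$, computed from $2k(n'+k)$ further observations, such that
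\begin{equation}\label{eq:R}
\hat R=r_*+R_01_{\{I=0\}}+\sum_{j=1}^Jr_j1_{\{I=j\}}
\end{equation}
is risk-unbiased on $\cP_b$. Moreover, $\Prob(I\ne0)\le C\varepsilon^2$ and $\E|\hat R-R_0|\le C\varepsilon$.
\end{proposition}

\begin{proof}
\emph{Step 1: a polynomial identity.} Put $J=2J_0+2$ and
\[
(g_1,\dots,g_{J+1})=(0,f_1,\dots,f_{J_0},0,-f_1,\dots,-f_{J_0},0).
\]
Let $\Lambda$ bound the sum of the absolute values of the coefficients of each $f_j$. Set $\sigma=2\Lambda\varepsilon^2$ and $u_j=(J+1-j)\sigma$. We take $\varepsilon_0\le1$ so small that $u_1\le\min(u_*,1)$. Define
\begin{align*}
T(v,v';y)&=2\sum_{l=0}^k\frac{\Psi^{(l)}(v')}{l!}\,(v-v')^l\,y_l,\\
\Xi(y)&=y_0y_{k+1}+\sum_{j=1}^J\Big(T\big(u_j+g_j(y),u_{j+1}+g_{j+1}(y);y\big)-T(u_j,u_{j+1};y)\Big).
\end{align*}
Expand the $j$th summand in powers of $(g_j,g_{j+1})$. Since $T$ has degree $k$ in $(v,v')$, the part of order $k$ does not involve $u_j$ or $u_{j+1}$. The second half of the pairs $(g_j,g_{j+1})$ is the negative of the first half, and $k$ is odd, so these parts cancel. The parts of orders $1,\dots,k-1$ contain only monomials in $y$ of degrees between $3$ and $2k(k-1)+1$. Hence $\Xi\in\cV_{2k^2}$, with a norm that is bounded uniformly in $\varepsilon$. Lemma~\ref{lm:cone} gives weights $w_1,\dots,w_J\in[0,C]$ such that, identically in $y$,
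\begin{equation}\label{eq:identity}
\Xi+\sum_{j=1}^Jw_j\Psi(u_j+g_j)=\sum_{j=1}^Jw_j\Psi(u_j).
\end{equation}

\emph{Step 2: the index.} Put $K'=K+1$. For $P\in\cP_b$ define $y=y(P)$ by
\begin{align*}
y_l&=\frac\varepsilon2\int_{-1}^1F_S(t)^l\,dt,\qquad l=0,\dots,k,\\
y_{k+1}&=\int_{-K'}^{K'}\Psi\big(u_1+(1-u_1)F_Y\big)\,dt-K'+\sum_{j=1}^J\int_{-1}^1\Psi(u_{j+1}+\sigma F_S)\,dt .
\end{align*}
Thus $y_0=\varepsilon$, and by Taylor's formula
\begin{equation}\label{eq:T}
T(v,v';y)=\varepsilon\int_{-1}^1\Psi\big(v'+(v-v')F_S\big)\,dt .
\end{equation}
For $1\le l\le k$, the variable $\frac\varepsilon2(1-\max(S_1,\dots,S_l))\in[0,\varepsilon]$ is unbiased for $y_l$. Next, $y_{k+1}-\rho(Y)$ is an affine combination, with coefficients $O(\varepsilon^2)$, of the numbers $\int_{-1}^1F_S^l\,dt$ and
\[
\int_{-K'}^{K'}(1-F_Y)^l\,dt=K'+\E\min(Y_1,\dots,Y_l).
\]
So $y_{k+1}$ has an unbiased estimator bounded by $\varepsilon/2+C\varepsilon^{3/2}$. For small $\varepsilon_0$ we obtain an unbiased estimator $\hat y$ of $y$ whose coordinates are bounded by $\varepsilon$.

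Take $2k$ independent copies of $\hat y$. In every monomial of $g_j$, evaluate the factors at different copies. This gives an unbiased estimator $\hat g_j$ of $g_j(y)$ with $|\hat g_j|\le\Lambda\varepsilon^2=\sigma/2$. Given these estimators, draw $I=j$ with probability $\sigma+\hat g_j-\hat g_{j+1}\ge0$, for $j=1,\dots,J$. These probabilities sum to $u_1$. Otherwise let $I=0$. Writing $v_j=u_j+g_j(y)$, we have
\[
\Prob(I=0)=1-u_1,\qquad \Prob(I=j)=v_j-v_{j+1},\qquad v_1=u_1,\qquad v_{J+1}=0 .
\]

\emph{Step 3: the risk.} Put
\[
r_j=-K-\sum_{i=1}^j\Big(2+\frac{w_i}\varepsilon\Big),\qquad r_*=\frac1\varepsilon\sum_{j=1}^Jw_j\Psi(u_j).
\]
The distribution function of $S+\hat R-r_*$ is then:
\begin{itemize}
\item $u_1+(1-u_1)F_Y(t)$ on $(-K',K')$;
\item $v_{j+1}+(v_j-v_{j+1})F_S(t-r_j)$ on $(r_j-1,r_j+1)$;
\item the constant $v_j$ on $(r_j+1,r_j+1+w_j/\varepsilon)$.
\end{itemize}
Up to endpoints, these intervals partition $[r_J-1,K']$, which carries the whole law. By \eqref{eq:rho}, \eqref{eq:T} and the definition of $y_{k+1}$,
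\[
\varepsilon\,\rho(S+\hat R-r_*)=\varepsilon y_{k+1}+\sum_{j=1}^J\big(T(v_j,v_{j+1};y)-T(u_j,u_{j+1};y)\big)+\sum_{j=1}^Jw_j\Psi(v_j).
\]
By \eqref{eq:identity} the right side is $\varepsilon r_*$. Hence $\rho(S+\hat R)=0$. The last two claims follow from $u_1\le C\varepsilon^2$, $0\le r_*\le C\varepsilon$ and $|r_j|\le C/\varepsilon$.
\end{proof}

\subsection{An efficient preliminary estimator}

By \eqref{eq:H}, the risk bias of $R_0$ involves $k$ independent copies of $R_0$. If $R_0$ is to use almost all the data, these copies are not available. We get around this by making the law of $R_0$ a polynomial of low degree, and by using the next lemma. The operator in its proof is the Bernstein--Durrmeyer operator of Goodman and Sharma \cite{GS91}. Identities such as \eqref{eq:durr} are known in approximation theory \cite{PP94}; we include a proof.

\begin{lemma}\label{lm:unbiased}
Let $\cG$ be a finite set, and let $N^2\ge4|\cG|m^2$. Every polynomial $p$ of degree at most $m$ in a law $Q$ on $\cG$ has an unbiased estimator $\mathsf Up$, based on $N$ draws from $Q$, which is linear in $p$ and satisfies
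\[
|\mathsf Up|\le\exp\big(4|\cG|m^2/N\big)\,\sup_Q|p(Q)| .
\]
\end{lemma}

\begin{proof}
We work in the space of these polynomials, with the supremum norm. Let
\[
\cL p(Q)=\sum_{x\in\cG}Q(x)\,\frac{d^2}{dt^2}\,p\big(Q+t(\delta_x-Q)\big)\Big|_{t=0}.
\]
Write $Q=t\delta_x+(1-t)Q'$ with $Q'(x)=0$, and let $f(t)$ be the restriction of $p$ to this segment. The $x$th term is then $t(1-t)^2f''(t)$. With $t=(1-\cos\varphi)/2$ we have $\frac{d^2}{d\varphi^2}f=t(1-t)f''+\frac12f'\cos\varphi$. The inequalities of Bernstein and Markov \cite[Chapter 4]{DL93} give $|\frac{d^2}{d\varphi^2}f|\le m^2\|p\|$ and $|f'|\le2m^2\|p\|$. Hence $\|\cL p\|\le2|\cG|m^2\|p\|$.

Let $V_1,\dots,V_N$ be the draws, and let $(W_1,\dots,W_N)$ be independent of them and uniform on the simplex. Put $D_Np(Q)=\E\,p(\sum_jW_j\delta_{V_j})$. We claim that
\begin{equation}\label{eq:durr}
D_N=\Big(\mathrm{Id}+\frac{\cL}{N(N+1)}\Big)D_{N+1}.
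\end{equation}
Write $p(Q)=\int f\,dQ^{\otimes m}$. For a partition $\pi$ of $\{1,\dots,m\}$ into $b$ blocks, let $p_\pi(Q)$ be the mean of $f$ when one independent draw is used for each block. The Dirichlet moment formula gives
\[
D_Np=\sum_\pi\omega_N(\pi)\,p_\pi,\qquad
\omega_N(\pi)=\frac{N(N-1)\cdots(N-b+1)}{N(N+1)\cdots(N+m-1)}\prod_{B\in\pi}|B|!\,.
\]
Also $\cL p_\pi=2\sum_{\pi'}p_{\pi'}-b(b-1)p_\pi$, where $\pi'$ runs over the mergers of two blocks. In particular, $\cL$ and $D_N$ preserve our space. The sum of $|B_1|!\,|B_2|!$ over the unordered splits of a block $B$ is $\frac12(|B|-1)|B|!$. So the coefficient of $p_\pi$ on the right side of \eqref{eq:durr} is
\[
\omega_{N+1}(\pi)\Big(1+\frac{(m-b)(N+1-b)-b(b-1)}{N(N+1)}\Big)
=\omega_{N+1}(\pi)\frac{(N+1-b)(N+m)}{N(N+1)}=\omega_N(\pi).
\]
This proves the claim.

Since $D_j\to\mathrm{Id}$, we obtain $D_N=\prod_{j\ge N}(\mathrm{Id}+\cL/(j(j+1)))$. Since $\|\cL\|\le N^2/2$, Neumann series give $\|D_N^{-1}\|\le\exp(2\|\cL\|/N)$. Take $\mathsf Up=(D_N^{-1}p)(\sum_jW_j\delta_{V_j})$.
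\end{proof}

Now let $n$ be large, and put
\[
\ell=\lceil\log\log n\rceil,\qquad N=\lfloor n(\ell-1)/\ell^2\rfloor,\qquad q=\lceil\ell\sqrt n\rceil,\qquad m=\lceil n^{1/4}\rceil .
\]
Below, $C$ denotes a constant and $M$ denotes a factor of order $n^{o(1)}$. Both may change from line to line. They do not depend on the law unless we say so. The first $N\ell$ observations form the main sample. The others, at least $n/\ell$ of them, are divided into equal parts, whose number depends only on $k$. A quantity is called \emph{fresh} if it is computed from parts and from randomization that are not used elsewhere. Only a bounded number of parts will be needed.

From a block of $\ell$ observations compute the U-statistic with kernel $H(\bs X;\bs S)$. Round each coordinate at random to a neighbouring multiple of $1/\ell$, preserving its conditional mean. The result $V$ has mean $a(P)$ and takes values in a fixed grid $\cG\subset[-\Gamma-1,\Gamma+1]^d$ with $|\cG|\le C\ell^d$. Denote its law by $Q_P$. One part supplies at least $n/(C\ell^2)$ copies of $V$. Since $\exp(C\ell^{d+4})=n^{o(1)}$, Lemma~\ref{lm:unbiased} yields fresh unbiased estimators of $p(Q_P)$ with
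\begin{equation}\label{eq:U}
|\mathsf Up|\le M\sup_Q|p(Q)|\qquad\text{whenever }\deg p\le kq+1 .
\end{equation}

Let $\bar V$ be the average of the $N$ copies of $V$ obtained from the main sample, and let $\bar v=\sum_i\bar V_i$. By Hoeffding's decomposition \cite{Hoe48}, each of $V-a(P)$ and $a(\hat P_n)-a(P)$ is an average of the same bounded centred function of the observations, plus a remainder. For $V$ the remainder is centred and has second moment $O(\ell^{-2})$. For $a(\hat P_n)$ it has second moment $O(n^{-2})$. Therefore
\begin{equation}\label{eq:Vbar}
\E_P|\bar V-a(P)|^2\le\frac Cn,\qquad \E_P|\bar V-a(\hat P_n)|^2\le\frac C{n\ell}.
\end{equation}

Let $\tau$ be an independent variable on $[-\pi,\pi]$ whose density is the Jackson kernel \cite[Chapter 7]{DL93}. This density is an even trigonometric polynomial of degree at most $q$, and $\E\tau^2\le C/q^2$. With $L=2d(\Gamma+1)$, so that $|\bar v|\le L/2$, define
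\[
G=L\cos\big(\arccos(\bar v/L)+\tau\big).
\]
Then $|G-\bar v|\le L|\tau|$. For bounded $f$, the mean $\E[f(G)\,|\,\bar V]$ is an even trigonometric polynomial in $\arccos(\bar v/L)$, hence a polynomial of degree at most $q$ in $\bar v$.

For an arbitrary law $Q$ on $\cG$, let $\E_Q$ be the expectation when the copies of $V$ are drawn from $Q$. Put $\xi=G-\E_Q\bar v$ and
\[
\kappa(\bs s,Q)=\E_Qh(\bs s+\bs\xi)-h(\bs s)=\E_Qh(\bs s+\bs G)+\E_Q\bar v-h(\bs s),\qquad \bs s\in\R^k .
\]
A moment of order $j$ of $\bar V$ has degree at most $j$ in $Q$. So $\kappa(\bs s,\cdot)$ is a polynomial of degree at most $kq$. Let $\hat Q$ be the empirical law of $m$ fresh copies of $V$, and let $\bs S^1,\dots,\bs S^m$ be fresh copies of $\bs S$. The preliminary estimator is
\[
R_0=G+\hat b,\qquad \hat b=\frac1m\sum_{t=1}^m\kappa(\bs S^t,\hat Q).
\]

\begin{lemma}\label{lm:prelim}
Let $b=\rho_P(S+G)$. Then $|\hat b|\le Mn^{-1/2}$ and $\E_P|\hat b-b|\le Mn^{-9/16}$. For large $n$, the estimator $R_0$ satisfies the assumptions of Proposition~\ref{pr:correct} with $K=L+1$ and $\varepsilon=n^{-17/32}$, using a bounded number of parts.
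\end{lemma}

\begin{proof}
We have $\E_Q\xi^2\le C/N+C/q^2\le M/n$ for every $Q$. Hence $\kappa$ and $\hat b$ are bounded by $Mn^{-1/2}$.

Let $Q,Q'$ have total variation distance $\eta$. Couple each pair of draws maximally, and use the same $\tau$. The centred part of $\bar v-\bar v'$ has variance at most $C\eta/N$. Moreover,
\[
G-\bar v=\bar v(\cos\tau-1)-\sqrt{L^2-\bar v^2}\,\sin\tau
\]
is $C|\tau|$-Lipschitz in $\bar v$. Thus $\E|\xi-\xi'|\le Mn^{-1/2}\eta^{1/2}$. The mean total variation distance between $\hat Q$ and $Q$ is at most $(|\cG|/m)^{1/2}$. Consequently, for all $\bs s$ and $Q$,
\begin{equation}\label{eq:boot}
\E_Q|\kappa(\bs s,\hat Q)-\kappa(\bs s,Q)|\le Mn^{-1/2}m^{-1/4}\le Mn^{-9/16}.
\end{equation}
Since $\E_P\bar v=\rho_P(S)=\E_Ph(\bs S)$, we have $b=\E_P\kappa(\bs S,Q_P)$. The bound on $\hat b-b$ follows from \eqref{eq:boot} and the variance of an average of $m$ terms. As $\rho_P(S+G+b)=0$, the Lipschitz property of $\rho$ gives $|\rho_P(S+R_0)|\le Mn^{-9/16}$.

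Take fresh $\bs S$, $\hat{\bs b}$ and $\hat Q$, and put $\bs S'=\bs S+\hat{\bs b}$. By \eqref{eq:H},
\[
\rho_P(S+R_0)=\E_P\Theta+\E_P\,r(\bs S',Q_P),
\]
where
\[
\Theta=\kappa(\bs S',\hat Q)+h(\bs S')-h(\bs S),\qquad r(\bs s,Q)=\kappa(\bs s,Q)-\E_Q\kappa(\bs s,\hat Q).
\]
The polynomial $r(\bs s,\cdot)$ has degree at most $kq$. By \eqref{eq:U} and \eqref{eq:boot}, the second term has the unbiased estimator $\mathsf U[r(\bs S',\cdot)]$, which is bounded by $Mn^{-9/16}$. It also follows that $|\E_P\Theta|\le Mn^{-9/16}$ for every $P\in\cP_b$.

The statistic $\Theta$ is bounded by $Mn^{-1/2}$ and uses $n_1\le Mn^{1/4}$ observations. Average it over its randomization and over all ordered samples drawn without replacement from a fresh part of size $n_2\ge n/M$. This average is unbiased for $\E_P\Theta$. Drawing with replacement instead changes it by at most $(n_1^2/n_2)\sup|\Theta|\le M/n$. It then becomes $\E_{P'}\Theta$, where $P'\in\cP_b$ is the empirical law of the part. So the average is bounded by $Mn^{-9/16}$ as well. For large $n$, the sum of our two estimators is bounded by $\varepsilon/2$.

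Finally, $\E_Q\min_{j\le l}(s_j+G_j)$ has degree at most $kq$ in $Q$. Applying $\mathsf U$ to it at $\bs s=\bs S'$ gives the remaining estimators, with bound $M\le\varepsilon^{-1/2}$.
\end{proof}

\subsection{Fairness and accuracy of the allocation estimator}

\begin{proof}[Proof of Theorem~\ref{th:yes}]
Let $\hat R$ be the risk-unbiased estimator \eqref{eq:R} obtained from $R_0$, with a fresh index $I$. Put $Z=Z_{S+\hat R}$. Let $\iota=(1/d,\dots,1/d)$, and write $x^\circ=x-(\sum_ix_i)\iota$ for $x\in\R^d$.

\emph{Fairness.} We construct a fresh unbiased estimator $\hat\delta$ of
\[
\delta=-\E_P[Z(X^\circ+\bar V^\circ)]
\]
whose coordinates sum to zero, and we set
\[
\hat A^n=\bar V^\circ+\hat R\,\iota+\hat\delta .
\]
The coordinates of $\hat A^n$ then sum to $\hat R$. Since $\hat\delta$ is independent of $Z$ and $\E Z=1$,
\[
\E_P[Z(X+\hat A^n)]=\E_P[Z(X^\circ+\bar V^\circ)]+\delta-\rho_P(S+\hat R)\,\iota=0,
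\]
which is (a).

The estimator $\hat R$ is a function of $G$ and of the pair $e=(I,\hat b)$, and $e$ is independent of $(\bar V,G)$. Fix a tuple $\bs e$ of values of $e$, and a tuple $\bs x$ of points with coordinate sums $\bs s$. Draw $k$ independent copies $(\bar V_j,G_j)$ under $Q$. Let $R_j$ be the value of \eqref{eq:R} at $(G_j,e_j)$, and let $W_j=\bar V_j^\circ-\E_Q\bar V^\circ$. Define
\[
\chi(\bs x,\bs e,Q)=\E_Q\big[H(\bs x^\circ+\bs W;\bs s+\bs R)-H(\bs x^\circ+\bs W;\bs s)\big].
\]
This vector is bounded by $C$, and its coordinates sum to zero. Since $H$ is linear in its first argument, $\chi$ has degree at most $kq+1$ in $Q$. For random $\bs X$ and $\bs e$, formula \eqref{eq:H} gives
\[
\E_P\chi(\bs X,\bs e,Q_P)=(\delta+a(P)^\circ)-a(P)^\circ=\delta .
\]
So we may take
\[
\hat\delta=\frac1{n_3}\sum_{t=1}^{n_3}\mathsf U\big[\chi(\bs X^t,\bs e,\cdot)\big],
\]
with one fresh $\bs e$, one fresh $\mathsf U$, and $n_3\ge n/M$ fresh independent tuples $\bs X^t$. By \eqref{eq:U}, $|\hat\delta|\le M$, so $\hat A^n$ is bounded.

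\emph{The aggregated capital.} By \eqref{eq:Vbar}, $\E_P\xi^2\le C/n$. Hence $|b|=|\rho_P(S+\xi)-\rho_P(S)|\le Cn^{-1/2}$. Proposition~\ref{pr:correct} and Lemma~\ref{lm:prelim} give, uniformly in $P$,
\begin{equation}\label{eq:total}
\E_P|\hat R-\bar v-b|\le C\varepsilon+C/q+Mn^{-9/16}=o(n^{-1/2}).
\end{equation}
Together with \eqref{eq:Vbar}, this proves (b).

\emph{Comparison with the historical estimator.} Let $P$ be as in (c), with H\"older exponent $\vartheta\in(0,1]$. Constants may now depend on $P$. Since $\hat A^n-\bar V=(\hat R-\bar v)\iota+\hat\delta$, by \eqref{eq:Vbar} and \eqref{eq:total} it suffices to show that $b$ and $\E_P|\hat\delta|$ are $o(n^{-1/2})$.

For $\bs w\in\R^k$ put $\gap(\bs w)=\min_{i\ne j}|w_i-w_j|$ and $\osc(\bs w)=\max_{i,j}|w_i-w_j|$. The tuples $\bs s$ and $\bs s+\bs w$ are ordered in the same way unless $\gap(\bs s)\le\osc(\bs w)$. The bounded density gives
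\begin{equation}\label{eq:gap}
\Prob(\gap(\bs S)\le t)\le Ct,\qquad t\ge0 .
\end{equation}
We have $|h(\bs S+\bs\xi)-H(\bs S+\bs\xi;\bs S)|\le\Gamma\osc(\bs\xi)1_{\{\gap(\bs S)\le\osc(\bs\xi)\}}$. Taking expectations yields $|b+\E_P\xi|\le C/n$. Since $|\E_P\xi|\le C/q$, we get $b=o(n^{-1/2})$.

We turn to $\hat\delta$. The event that some index in $\bs e$ is nonzero contributes at most $M\varepsilon^2$ to $\E_P|\hat\delta|$. Fix a value of $\bs e$ with all indices zero. Then $R_j=r_*+\hat b_j+G_j$, and so, for every $Q$,
\begin{equation}\label{eq:osc}
\E_Q\osc(\bs R)^2+\E_Q\max_j|W_j|^2\le M/n .
\end{equation}
The integrand defining $\chi$ vanishes unless $\gap(\bs s)\le\osc(\bs R)$. By Chebyshev's inequality and \eqref{eq:gap},
\[
\E_P\sup_Q|\chi(\bs X,\bs e,Q)|^2\le C\,\E_P\Big[\min\Big(1,\frac M{n\gap(\bs S)^2}\Big)^2\Big]\le Mn^{-1/2}.
\]
When we average $\chi$ over $\bs X$, linearity lets us replace each copy of $X^\circ$ by its conditional mean given the corresponding copy of $S$. For each $l$, an index that minimizes $s_j+R_j$ over $j\le l$ has $s_j$ within $\osc(\bs R)$ of $\min_{j\le l}s_j$. The H\"older condition, \eqref{eq:gap} and \eqref{eq:osc} therefore give, for every $Q$,
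\[
|\E_P\chi(\bs X,\bs e,Q)|\le C\,\E_Q\Big[\big(\osc(\bs R)^\vartheta+\max_j|W_j|\big)\osc(\bs R)\Big]\le Mn^{-(1+\vartheta)/2}.
\]
Given $\bs e$ and $\mathsf U$, the terms of $\hat\delta$ are i.i.d. By linearity of $\mathsf U$ and \eqref{eq:U}, their mean is bounded by $Mn^{-(1+\vartheta)/2}$ and their second moment by $Mn^{-1/2}$. Altogether,
\[
\E_P|\hat\delta|\le M\big(\varepsilon^2+n^{-(1+\vartheta)/2}+n^{-3/4}\big)=o(n^{-1/2}),
\]
which proves (c).
\end{proof}

\section{Examples}

\begin{example}[Alpha and Beta V@R]
For real $\alpha>\beta>-1$, the Beta V@R of \cite{CM06} has $\nu(du)\propto u^\beta(1-u)^{\alpha-\beta-1}du$. Our results classify this family completely. \emph{A bounded estimator that is fair on $\cP_b$ exists for some $n$ if and only if $\alpha$ and $\beta$ are positive integers and $\alpha$ is odd.}

Indeed, $-\Psi''(u)\propto u^{\beta-1}(1-u)^{\alpha-\beta-1}$. If $\beta\le0$, the spectrum is unbounded and Proposition~\ref{pr:sing}(a) applies. If $\beta>0$ and one of the exponents $\beta+1$, $\alpha-\beta+1$ is not an integer, Proposition~\ref{pr:sing}(b) applies with $\zeta$ equal to the smallest such exponent. Otherwise $\Psi$ is a polynomial of degree $\alpha$, and Theorem~\ref{th:parity} applies.

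For positive integer parameters, Beta V@R is the expected average of the $\beta$ worst among $\alpha$ independent losses. Thus the expected worst of two losses, a Gini risk measure, has no fair estimator on $\cP_b$. The expected worst of three has one, and the expected worst of four has none.
\end{example}

\begin{example}[Exponential and smoothed spectra]
Consider the exponential spectrum $\psi(u)\propto e^{-\lambda u}$, $\lambda>0$, and the smoothed expected shortfall spectrum $\psi(u)\propto\Prob(u\le\alpha+\sigma\mathcal N)$, where $\mathcal N$ is standard normal and $\sigma>0$. Both are analytic and decreasing on $\R$, so Theorem~\ref{th:no} applies. In particular, neither has a fair estimator for the mixtures, with unknown weight, of two known Gaussian portfolios whose aggregated P\&Ls differ in law.
\end{example}

\begin{example}[Unbounded spectra]
The power distortions $u^\lambda$, $0<\lambda<1$, the Wang transform \cite{Wan00}, and the MAXMINVAR and MINMAXVAR distortions of \cite{CM09} have infinite slope at zero, except when they reduce to the mean. By Proposition~\ref{pr:sing}(a), none of them has a bounded fair estimator on a two-point model.
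\end{example}

\begin{example}[Randomization is needed]
Let $\psi(1-)=0$, as for every Beta V@R. Suppose that a non-randomized estimator is risk-unbiased on the two-point model in which $S=-1$ with probability $p$ and $S=0$ otherwise. It takes finitely many values, so $|S+\hat R|\le B$ for some $B$. Letting $p\to0$ shows that $\hat R=0$ when no loss is observed. By \eqref{eq:rho},
\[
\rho(S+\hat R)\ge\Psi\big(p(1-p)^n\big)-B\big(1-\Psi((1-p)^{n+1})\big)\ge p-o(p),
\]
which is a contradiction. Thus randomization cannot be dropped from Theorem~\ref{th:yes}.
\end{example}

\begin{thebibliography}{BCPS20}\small

\bibitem[Ace02]{Ace02} C.~Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. \emph{Journal of Banking \& Finance}, 26:1505--1518, 2002.

\bibitem[ACJP25]{ACJP25} M.~Aichele, I.~Cialenco, D.~Jelito, and M.~Pitera. Coherent estimation of risk measures. arXiv:2510.05809, 2025.

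\bibitem[BCPS20]{BCPS20} T.~R. Bielecki, I.~Cialenco, M.~Pitera, and T.~Schmidt. Fair estimation of capital risk allocation. \emph{Statistics \& Risk Modeling}, 37:1--24, 2020. arXiv:1902.10044.

\bibitem[Bir57]{Bir57} B.~J. Birch. Homogeneous forms of odd degree in a large number of variables. \emph{Mathematika}, 4:102--105, 1957.

\bibitem[BT16]{BT16} V.~Bignozzi and A.~Tsanakas. Parameter uncertainty and residual estimation risk. \emph{Journal of Risk and Insurance}, 83:949--978, 2016.

\bibitem[Che06]{Che06} A.~S. Cherny. Weighted V@R and its properties. \emph{Finance and Stochastics}, 10:367--393, 2006.

\bibitem[CM06]{CM06} A.~S. Cherny and D.~B. Madan. Coherent measurement of factor risks. arXiv:math/0605062, 2006.

\bibitem[CM09]{CM09} A.~S. Cherny and D.~B. Madan. New measures for performance evaluation. \emph{Review of Financial Studies}, 22:2571--2606, 2009.

\bibitem[DL93]{DL93} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

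\bibitem[GS91]{GS91} T.~N.~T. Goodman and A.~Sharma. A Bernstein type operator on the simplex. \emph{Mathematica Balkanica}, 5:129--145, 1991.

\bibitem[Hal46]{Hal46} P.~R. Halmos. The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17:34--43, 1946.

\bibitem[Hoe48]{Hoe48} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[KO94]{KO94} M.~S. Keane and G.~L. O'Brien. A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation}, 4:213--219, 1994.

\bibitem[PP94]{PP94} P.~E. Parvanov and B.~D. Popov. The limit case of Bernstein's operators with Jacobi weights. \emph{Mathematica Balkanica}, 8:165--177, 1994.

\bibitem[PS18]{PS18} M.~Pitera and T.~Schmidt. Unbiased estimation of risk. \emph{Journal of Banking \& Finance}, 91:133--145, 2018.

\bibitem[PS22]{PS22} M.~Pitera and T.~Schmidt. Estimating and backtesting risk under heavy tails. \emph{Insurance: Mathematics and Economics}, 104:1--14, 2022.

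\bibitem[Wan00]{Wan00} S.~S. Wang. A class of distortion operators for pricing financial and insurance risks. \emph{Journal of Risk and Insurance}, 67:15--36, 2000.

\bibitem[Wil41]{Wil41} S.~S. Wilks. Determination of sample sizes for setting tolerance limits. \emph{Annals of Mathematical Statistics}, 12:91--96, 1941.

\end{thebibliography}

\end{document}
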